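# The Price of an Access Structure in Secret Sharing from Correlated Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dealer and $J$ participants observe a finite memoryless source. The dealer uses one-way public communication to establish a secret that qualified sets recover and unqualified sets know nothing about. The secret rate is at most the key capacity of the worst pair formed by one qualified and one unqualified set. We ask how loose this bound can be, and call *price* of an access structure the supremum, over sources, of the ratio between the bound and the capacity at unlimited public rate. When every set is either qualified or unqualified, we show that the price is $\tau+O(\tau^{11/12})$, apart from two structures of price one. Here $\tau$ is the largest product of the sizes of a family of minimal qualified sets and a family of maximal unqualified sets with no inclusion between them. In particular, the price of majority is asymptotic to $4^J/(2\pi J)$. The lower bound needs only a uniform bit at the dealer, and for majority it stays exponential when the observations are conditionally independent given that bit. We also show that the one-way key capacity of a single receiver against $b$ non-colluding eavesdroppers can be arbitrarily close to $1/b$ times its smallest capacity against one of them.

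## I. Introduction

In the secret sharing schemes of Shamir [1] and Blakley [2], the dealer has a secure link to each participant. The source model studied in [3], [4] replaces these links by correlated observations and a one-way public channel. For binary dealers, Sultana and Chou [4] give explicit codes for every access structure. Their codes reach capacity for the all-or-nothing structure when the public rate is unlimited [4, Cor. 1].

The converse in that corollary keeps one qualified set and one unqualified set, and discards all other constraints. What remains is two-party key generation, whose capacity is known [5], [6]. For the all-or-nothing structure, serving all such pairs at once is therefore no harder than serving the worst one. We ask which other access structures have this property, and how much the rest can lose.

### A. Contributions

We show that the worst-case loss is governed by a combinatorial parameter $\tau$ of the access structure. When every set is qualified or unqualified, the loss is $(1+o(1))\tau$ as $\tau$ grows, and exactly three kinds of structures lose nothing. Majority loses nothing when the source consists of independent keys of equal length [3, Th. 7], yet it is asymptotically the worst structure for general sources.

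The main difficulty is the converse. The dealer does not control the source and may speak without limit, so it is not clear that serving one pair should interfere with serving another. We build sources from binary symmetric channels at widely separated noise levels. Each of $\tau$ pairs has an advantage at a single level, and these levels alternate with levels that favor unqualified sets. We prove that no scheme, of any block length, does appreciably better on such a source than time sharing among the $\tau$ pairs.

The matching achievability result holds for every finite source. It applies the known single-letter rate to sub-structures found by a greedy procedure, and then combines the resulting secrets.

### B. Related works

The rate made explicit in [4] comes from compound key generation [7], where a multi-letter capacity formula is also given. For finite sources and general access structures, the single-letter converse in [3, Cor. 3] and [8, Th. 2] is a minimum over pairs. The capacity for a scalar Gaussian dealer is found in [9].

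The closest results are those of Sun [10], [11], where the dealer knows all the observations. In that case the pairwise bound is tight with one receiver or one eavesdropper [10, Th. 9]. It fails in general [10, Th. 7], for instance by a factor $3/2$ with two of each [11, Th. 4]. The share-size bounds of [12], [13] correspond to independent keys and give factors polynomial in $J$. In compound wiretap channels [14] and their use for secret sharing [15], a loss arises because one input distribution must serve all pairs. To our knowledge, for source models at unlimited public rate, neither an exponential loss nor a loss with a single receiver was known. Our results do not imply new bounds on classical share sizes.

Several of our tools are borrowed. Differentiating an entropy with respect to a channel parameter is the method of EXIT functions [16], [17]. We compare noise levels with Mrs. Gerber's lemma [18], and our telescoping sum is in the spirit of Csirmaz's argument [12]. Secrets are combined by the usual rules for AND and OR [19], [20], arranged on rectangles as in [21]. Combining secrets across subchannels is also used for compound wiretap channels in [22].

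### C. Organization of the paper

Sections II and III fix the notation and the model, and Section IV gives the results. Section V introduces the channels behind the converse and an inequality for them, which is proved in Section VI. Sections VII–X contain the remaining proofs, and Section XI discusses limitations.

## II. Notation

Logarithms are in base two, $[n]\triangleq\{1,\dots,n\}$, and $X^{1:N}\triangleq(X^1,\dots,X^N)$. The sequence without its $i$th term is $X^{\sim i}$. The binary entropy is $h$, and $w*z\triangleq w(1-z)+z(1-w)$. Vectors are compared coordinatewise, and $e_\ell$ is the $\ell$th unit vector.

An *up-set* is a family of subsets of $[J]$ closed under taking supersets. Two channels are *equivalent* if each is a stochastically degraded version of the other.

## III. Problem Statement

Let $p_{XY_1\cdots Y_J}$ be a memoryless source on finite alphabets. The dealer observes $X^{1:N}$, and a set $\mathcal T$ of participants observes $Y_{\mathcal T}^{1:N}$, where $Y_{\mathcal T}\triangleq(Y_j)_{j\in\mathcal T}$. An access structure consists of a nonempty up-set $\mathbb A$ of qualified sets and a nonempty family $\mathbb U\subseteq2^{[J]}\setminus\mathbb A$ of unqualified sets. It is *complete* if $\mathbb U=2^{[J]}\setminus\mathbb A$.

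**Definition 1.** In a scheme of length $N$, the dealer computes a public message $M$ and a secret $S\in\mathcal S$ from $X^{1:N}$. Each $\mathcal A\in\mathbb A$ computes an estimate $\hat S(\mathcal A)$ from $(M,Y_{\mathcal A}^{1:N})$. A rate $R_s$ is achievable with public rate $R_p\in(0,\infty]$ if there are schemes whose message rate is asymptotically at most $R_p$, with $\frac1N\log|\mathcal S|\to R_s$ and
$$\mathbb P[\hat S(\mathcal A)\ne S]\to0\quad\text{for all }\mathcal A\in\mathbb A,\tag{1}$$
$$\log|\mathcal S|-H(S|M,Y_{\mathcal U}^{1:N})\to0\quad\text{for all }\mathcal U\in\mathbb U.\tag{2}$$
The supremum of these rates is $C_s(R_p)$.

Condition (2) merges the strong security and uniformity conditions of [4]. We omit the argument $R_p$ when it is infinite.

Only the family $\mathbb A_0$ of minimal qualified sets and the family $\mathbb U_0$ of maximal unqualified sets matter. We call their members *rows* and *columns*, and set $a\triangleq|\mathbb A_0|$, $b\triangleq|\mathbb U_0|$. A *pair* is an element of $\mathbb A_0\times\mathbb U_0$. A *rectangle* is a product $\mathbb A'\times\mathbb U'\subseteq\mathbb A_0\times\mathbb U_0$. Its capacity $C(\mathbb A',\mathbb U')$ is defined by imposing (1) and (2) only on its rows and columns, with $R_p=\infty$.

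We use two known results, in which $U,V$ are finite-valued and $U-V-X-Y_{[J]}$ is a Markov chain. First, the capacity of a single pair is [5], [6, Th. 2.6]
$$C_{\mathcal A,\mathcal U}(R_p)=\max_{U,V:\ I(V;X|Y_{\mathcal A})\le R_p}\big[I(V;Y_{\mathcal A}|U)-I(V;Y_{\mathcal U}|U)\big]\le I(X;Y_{\mathcal A}|Y_{\mathcal U}).\tag{3}$$
Second, for every nonempty rectangle and all $U,V$ [7, Th. 1] (see [4, Th. 1] for explicit codes in the binary case),
$$C(\mathbb A',\mathbb U')\ge\min_{\mathcal A\in\mathbb A'}I(V;Y_{\mathcal A}|U)-\max_{\mathcal U\in\mathbb U'}I(V;Y_{\mathcal U}|U).\tag{4}$$

**Definition 2.** The *worst-pair bound* is $\bar C(R_p)\triangleq\min_{(\mathcal A,\mathcal U)}C_{\mathcal A,\mathcal U}(R_p)$, so that $C_s(R_p)\le\bar C(R_p)$. The *price* of the access structure is
$$\Gamma\triangleq\sup\ \bar C/C_s,$$
where the supremum is over all finite sources with $\bar C>0$.

**Definition 3.** A pair $(\mathcal A,\mathcal U)$ is *nested* if $\mathcal U\subset\mathcal A$. A rectangle is *free* if it contains no nested pair. We write $\tau$ for the largest number of pairs in a free rectangle.

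The two sides of a free rectangle are cross-Sperner families in the terminology of [23].

## IV. Main Results

### A. Secret Sharing

Time sharing among the pairs gives the elementary bound in the first part of the next proposition. The second part shows that it is sharp in the absence of nested pairs.

**Proposition 1.**

1. For every source with $\bar C>0$,
$$C_s\ge\Big(\sum_{(\mathcal A,\mathcal U)}1/C_{\mathcal A,\mathcal U}\Big)^{-1}.$$
2. Suppose that no pair is nested. Fix positive numbers $(d_{\mathcal A,\mathcal U})$, $\epsilon\in(0,1)$, and $R_p>0$. There are $\lambda>0$ and a source with $X$ uniform on $\{0,1\}$ such that every pair satisfies
$$(1-\epsilon)\lambda d_{\mathcal A,\mathcal U}\le C_{\mathcal A,\mathcal U}(R_p)\le C_{\mathcal A,\mathcal U}\le\lambda d_{\mathcal A,\mathcal U},$$
and
$$C_s\le(1+\epsilon)\lambda\Big(\sum_{(\mathcal A,\mathcal U)}1/d_{\mathcal A,\mathcal U}\Big)^{-1}.$$

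*Proof.* See Section VII, which uses the auxiliary result of Section V. ∎

When some pairs are nested, the dealer can do better than time sharing among all pairs, and $\tau$ takes the place of $ab$.

**Theorem 1.** For every access structure,
$$\tau\le\Gamma\le\min\big\{ab,\ \tau+6(ab)^{11/12}\big\}.$$
Moreover, if $\tau\ge1$, then for all $\epsilon\in(0,1)$ and $R_p>0$ there is a source with $X$ uniform on $\{0,1\}$ and $\bar C(R_p)\ge(1-\epsilon)\tau\,C_s>0$.

*Proof.* See Section VIII. ∎

The loss thus persists when each pair is limited to a small public rate and the dealer serving all pairs is not. For complete structures, the error term in Theorem 1 is of lower order.

**Theorem 2.** Consider a complete access structure.

1. Unless $\mathbb A=\{[J]\}$ or $\mathbb U=\{\emptyset\}$, we have $\tau\ge ab/64$, and hence
$$\tau\le\Gamma\le\tau+272\,\tau^{11/12}.$$
2. The equality $C_s=\bar C$ holds for every finite source if and only if $\mathbb A=\{[J]\}$, or $\mathbb U=\{\emptyset\}$, or $\mathbb A=\{\mathcal T:j\in\mathcal T\}$ for some $j$. In every other case $\Gamma\ge2$.

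*Proof.* See Section IX. ∎

The $k$-out-of-$J$ structure is the complete structure whose qualified sets are those of size at least $k$. *Majority* is the case $k=\lfloor J/2\rfloor+1$.

**Corollary 1.** As $J\to\infty$, the price of majority and the largest price of an access structure on $J$ participants are both
$$(1+o(1))\,\frac{4^J}{2\pi J}.$$

*Proof.* Let $B\triangleq\binom J{\lfloor J/2\rfloor}$. The rows and columns of a free rectangle together form an antichain. Sperner's theorem gives $\tau\le B^2/4$ and $a,b\le B$, so $\Gamma\le B^2/4+6B^{11/6}$.

For majority, the rows that avoid Participant 1 and the columns that contain it form a free rectangle. Its size is $\binom{J-1}k\binom{J-1}{k-2}=(1+o(1))B^2/4$. Stirling's formula completes the proof. ∎

**Example 1.** The two-factor structure of [4, Ex. 1] has $J=2$, $\mathbb A=\{\{1,2\}\}$, and price one. Add an outside observer, Participant 3, who may collude with either factor. Then $\mathbb A_0=\{\{1,2\}\}$ and $\mathbb U_0=\{\{1,3\},\{2,3\}\}$, so $\Gamma=\tau=ab=2$.

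The following source approaches this ratio for suitable parameters. All participants see the same noisy copy of a uniform bit $X$. Its crossover probability is drawn from $z_1\ll z_2\ll z_3$ and is known to the participants but not to the dealer. In addition, $X$ is seen exactly by Participant 1 at $z_1$, by Participant 3 at $z_2$, and by Participant 2 at $z_3$.

More generally, adding such an observer to any structure removes all nested pairs and makes the price exactly $ab$.

The sources behind Theorem 1 have correlated noises. An exponential loss also occurs when the noises are independent, as they are in [4, Ex. 1].

**Theorem 3.** Consider the $k$-out-of-$J$ structure and an integer $r\ge1$ with $r+1\le k\le J-r$. Restrict to sources in which $X$ is a uniform bit and the $Y_j$ are conditionally independent given $X$, each being the output of a binary symmetric channel whose random crossover probability is known to Participant $j$. Over these sources,
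$$\sup\ \bar C/C_s\ge\binom{J-r}{r+1}.$$
For majority, this supremum is $\Omega(1.618^J)$.

*Proof.* See Section X. ∎

### B. Application to Secret-Key Generation

Suppose that $a$ receivers must each recover a key and that $b$ non-colluding eavesdroppers must each learn nothing about it. The rows and columns are then distinct singletons, so no pair is nested. Proposition 1 gives the following.

**Corollary 2.** For finite sources and unlimited one-way communication, the key capacity is at least $\bar C/(ab)$. The constant $1/(ab)$ cannot be increased, even when $X$ is a uniform bit.

For $a=1$, this contrasts with [10, Th. 9], where the dealer knows all the observations and the capacity equals $\bar C$ for every $b$.

## V. Auxiliary Result

Fix $0<z_1<\dots<z_L<1/2$ and $p_1,\dots,p_L>0$ with $p_0\triangleq1-\sum_{\ell\ge1}p_\ell\ge0$. The *weight* of Level $\ell\in[L]$ is $\alpha_\ell\triangleq p_\ell h(z_\ell)$. Throughout, $Z_\ell$ denotes a Bernoulli$(z_\ell)$ variable independent of everything else.

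**Definition 4.** For $s\in[0,1]^L$, the *layered channel* maps a bit $X$ to $W_s$ as follows. It draws a level $\ell\in\{0,\dots,L\}$ with probability $p_\ell$ and outputs $\ell$. If $\ell\ge1$, it also outputs $X\oplus Z_\ell$ and, with probability $s_\ell$, reveals $X$. All draws are independent of the input.

If $s\le s'$, then $W_s$ is a degraded version of $W_{s'}$, obtained by forgetting revealed bits at random.

**Definition 5.** Let $m\ge1$ with $2m-1\le L$. Call the levels $2,4,\dots,2m-2$ *heavy* and the other levels in $[L]$ *light*. Suppose that all heavy levels have weight $\beta/\omega$, where $\beta>0$ and $\omega\in(0,1]$. Vectors $(u^{(t)},v^{(t)})_{t\in[m]}$ in $[0,1]^L$ form a *ladder* if, for each $t$:

- (L1) $u^{(t)}_{2t-1}>v^{(t)}_{2t-1}$, and $u^{(t)}_\ell\le v^{(t)}_\ell$ for all $\ell\ne2t-1$;
- (L2) $u^{(t)}_\ell=0$ for heavy $\ell>2t-1$, and $u^{(t)}_\ell\le\omega\le v^{(t)}_\ell$ for heavy $\ell<2t-1$.

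We write $c_t\triangleq\alpha_{2t-1}(u^{(t)}_{2t-1}-v^{(t)}_{2t-1})$, and $\sigma$ for the total weight of the light levels.

**Theorem 4.** Let $(S,M)$ be finite-valued and jointly distributed with a binary sequence $X^{1:N}$. Let $W_s^{1:N}$ be the output of $N$ independent uses of the layered channel, whose randomness is independent of $(S,M,X^{1:N})$. Define $\varphi(s)\triangleq\frac1NH(S|M,W_s^{1:N})$. For every ladder,
$$\sum_{t=1}^m\frac{\varphi(v^{(t)})-\varphi(u^{(t)})}{c_t}\le1+\frac{\sigma+\varphi(u^{(1)})}\beta.\tag{5}$$

When $\beta$ is much larger than $\sigma$ and $\varphi(u^{(1)})$, the $m$ terms in (5) share a budget of about one. By (3) and the next lemma, the levels can be chosen so that any single term can be close to one.

**Lemma 1.** Let $X$ be a uniform bit. For $U-V-X-(W_u,W_v)$,
$$I(V;W_u|U)-I(V;W_v|U)=\sum_{\ell=1}^L\alpha_\ell(u_\ell-v_\ell)\gamma_\ell,\tag{6}$$
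where $\gamma_\ell\triangleq I(V;X|U,X\oplus Z_\ell)/h(z_\ell)\in[0,1]$.

Moreover, for every $L$ and $\xi>0$, one can choose $z_1<\dots<z_L$ with $h(z_L)\le\xi$ so that, for each $\ell^*\in[L]$, some $U,V$ satisfy
$$|\gamma_\ell-\mathbb 1\{\ell=\ell^*\}|\le\xi\quad\text{for all }\ell\in[L].\tag{7}$$

*Proof.* We have $I(V;W_s|U)=I(V;X|U)-I(V;X|U,W_s)$ and
$$I(V;X|U,W_s)=p_0I(V;X|U)+\sum_\ell(1-s_\ell)\alpha_\ell\gamma_\ell.$$
This gives (6). Also $\gamma_\ell\le1$, because $H(X|X\oplus Z_\ell)\le h(z_\ell)$.

For independent Bernoulli variables $X'$ and $Z$ with parameters $w$ and $z$, define
$$f(z,w)\triangleq\frac{H(X'|X'\oplus Z)}{h(z)}=1-\frac{h(w*z)-h(w)}{h(z)}\in[0,1].\tag{8}$$
Mrs. Gerber's lemma [18] states that $y\mapsto h(w*h^{-1}(y))$ is convex on $[0,1]$, where $h^{-1}$ takes values in $[0,1/2]$. The last fraction in (8) is the slope of its chord from $0$ to $h(z)$. Hence
$$f(z,w)\text{ is nonincreasing in }z\in(0,1/2]\text{ for every }w.\tag{9}$$
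In addition, $f(z,w)\to1$ as $z\to0$ for fixed $w\in(0,1/2]$, and $f(z,w)\to0$ as $w\to0$ for fixed $z$.

Starting from $w_L\triangleq1/2$, we can therefore choose successively
$$w_L>z_L>w_{L-1}>\dots>z_1>w_0>0$$
with $h(z_L)\le\xi$, $f(z_\ell,w_\ell)\ge1-\xi/2$, and $f(z_\ell,w_{\ell-1})\le\xi/2$. By (9), $f(z_\ell,w_n)$ is at least $1-\xi/2$ for $\ell\le n$ and at most $\xi/2$ for $\ell>n$.

Obtain $V$ from $X$, and $U$ from $V$, through binary symmetric channels with $\mathbb P[V\ne X]=w_{\ell^*-1}$ and $\mathbb P[U\ne X]=w_{\ell^*}$. Then $\gamma_\ell=f(z_\ell,w_{\ell^*})-f(z_\ell,w_{\ell^*-1})$, which gives (7). ∎

## VI. Proof of Theorem 4

The secrecy gained at a level is a difference between two entropy slopes, one computed without the secret and one with it. These slopes lie in $[0,1]$ and decrease with the level. Knowing the secret hardly changes the average slope across a heavy level. The gains at successive light levels therefore telescope.

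### A. Notation

For $G=M$ or $G=(M,S)$, the latter written $MS$, define
$$\Phi_G(s)\triangleq\frac1NH(X^{1:N}|G,W_s^{1:N}),$$
$$\theta_{G,\ell}(s)\triangleq\frac1{Nh(z_\ell)}\sum_{i=1}^NH(X^i|G,W_s^{\sim i},X^i\oplus Z_\ell).$$
Expanding $I(S;X^{1:N}|M,W_s^{1:N})$ in two ways gives
$$0\le\Phi_M(s)-\Phi_{MS}(s)=\varphi(s)-\tfrac1NH(S|M,X^{1:N})\le\varphi(s).\tag{10}$$

### B. Preliminary Results

**Lemma 2.** The functions $\varphi$, $\Phi_G$, and $\theta_{G,\ell}$ are nonincreasing in $s$, and
$$\partial\Phi_G/\partial s_\ell=-\alpha_\ell\,\theta_{G,\ell},\tag{11}$$
$$1\ge\theta_{G,1}\ge\theta_{G,2}\ge\dots\ge\theta_{G,L}\ge0.\tag{12}$$

*Proof.* Monotonicity in $s$ follows from degradedness.

For (11), give each position $i$ its own parameter vector. The entropy $H(X^{1:N}|G,W^{1:N})$ is affine in each of these vectors. At Position $i$, the coefficient of the $\ell$th coordinate is
$$p_\ell\big[H(X^{1:N}|G,W^{\sim i},X^i)-H(X^{1:N}|G,W^{\sim i},X^i\oplus Z_\ell)\big]=-p_\ell H(X^i|G,W^{\sim i},X^i\oplus Z_\ell).$$
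Setting all the vectors equal to $s$ and summing over $i$ gives (11).

Finally, let $P_i\triangleq\mathbb P[X^i=1|G,W_s^{\sim i}]$. Then $\theta_{G,\ell}(s)=\frac1N\sum_i\mathbb E f(z_\ell,P_i)$. Since $P_i$ does not depend on $\ell$, (12) follows from (8) and (9). ∎

### C. Proof of (5)

Define three vectors $\underline q^{(t)}\le q^{(t)}\le\overline q^{(t)}$. At a heavy level $\ell$, all three equal $\omega\mathbb 1\{\ell<2t-1\}$. At a light level $\ell$, they equal $0$, $u^{(t)}_\ell$, and $1$, respectively. With $\Delta_t\triangleq c_t/\alpha_{2t-1}$, conditions (L1) and (L2) give
$$u^{(t)}\le q^{(t)},\qquad\underline q^{(t)}\le q^{(t)}-\Delta_te_{2t-1}\le v^{(t)}.$$
Therefore
$$\begin{aligned}
\varphi(v^{(t)})-\varphi(u^{(t)})
&\overset{(a)}\le\varphi(q^{(t)}-\Delta_te_{2t-1})-\varphi(q^{(t)})\\
&\overset{(b)}=\alpha_{2t-1}\int_0^{\Delta_t}(\theta_{M,2t-1}-\theta_{MS,2t-1})(q^{(t)}-ye_{2t-1})\,dy\\
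&\overset{(c)}\le c_t\big[\theta_{M,2t-1}(\underline q^{(t)})-\theta_{MS,2t-1}(\overline q^{(t)})\big],
\end{aligned}$$
where (a) and (c) use monotonicity in $s$, and (b) uses (10) and (11). Divide by $c_t$, sum over $t$, and regroup. By (12), the left side of (5) is at most
$$1+\sum_{t=1}^{m-1}\big[\theta_{M,2t+1}(\underline q^{(t+1)})-\theta_{MS,2t-1}(\overline q^{(t)})\big].\tag{13}$$

Now $\underline q^{(t+1)}=\underline q^{(t)}+\omega e_{2t}$, $\overline q^{(t+1)}=\overline q^{(t)}+\omega e_{2t}$, and $\omega\alpha_{2t}=\beta$. Hence
$$\beta\,\theta_{M,2t+1}(\underline q^{(t+1)})\le\beta\,\theta_{M,2t}(\underline q^{(t+1)})\le\Phi_M(\underline q^{(t)})-\Phi_M(\underline q^{(t+1)}),$$
$$\beta\,\theta_{MS,2t-1}(\overline q^{(t)})\ge\beta\,\theta_{MS,2t}(\overline q^{(t)})\ge\Phi_{MS}(\overline q^{(t)})-\Phi_{MS}(\overline q^{(t+1)}).$$
In each line, the first inequality is (12), and the second follows from (11) and monotonicity in $s$.

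Let $E_t\triangleq\Phi_M(\underline q^{(t)})-\Phi_{MS}(\overline q^{(t)})\ge0$. The $t$th bracket in (13) is at most $(E_t-E_{t+1})/\beta$, so (13) is at most $1+E_1/\beta$. Finally,
$$E_1=\big[\Phi_M(\underline q^{(1)})-\Phi_M(\overline q^{(1)})\big]+\big[\Phi_M-\Phi_{MS}\big](\overline q^{(1)})\le\sigma+\varphi(u^{(1)}).$$
The first term is bounded by (11) and (12), since the two vectors differ only at light levels. The second is bounded by (10) and $u^{(1)}\le\overline q^{(1)}$. ∎

## VII. Proof of Proposition 1

### A. Coding Scheme

**Lemma 3.** If two rectangles with capacities $C_1,C_2>0$ have the same rows or the same columns, then their union has capacity at least $(1/C_1+1/C_2)^{-1}$.

*Proof.* Fix $0<R<(1/C_1+1/C_2)^{-1}$ and let $q\triangleq\lceil2^{NR}\rceil$. Split the observations into two blocks with lengths proportional to $1/C_1$ and $1/C_2$. On Block $i$, run a scheme for Rectangle $i$ whose secret alphabet satisfies $|\mathcal S_i|/q\to\infty$. Let $K_i$ be its secret modulo $q$.

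This reduction removes at most $\log\lceil|\mathcal S_i|/q\rceil$ bits of conditional entropy. Thus $K_i$ has entropy $\log q-o(1)$ given the view of any column of Rectangle $i$. The two blocks are independent.

If the rows are the same, set $S\triangleq K_1+K_2\bmod q$. Every row recovers $S$. For a column of Rectangle 1, conditioning further on $K_2$ proves (2), and symmetrically for Rectangle 2.

If the columns are the same, set $S\triangleq K_1$ and publish $K_1+K_2\bmod q$. Every row recovers $S$. Before this last message, $(K_1,K_2)$ has entropy $2\log q-o(1)$ given the view of a column. The message removes at most $\log q$ bits, and together with $S$ it determines $(K_1,K_2)$. This proves (2). ∎

Merging the pairs within each row, and then merging the rows, proves Part 1.

### B. Source Construction

An up-set *separates* a pair $(\mathcal A,\mathcal U)$ if it contains $\mathcal A$ but not $\mathcal U$.

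**Lemma 4.** Suppose that $\emptyset\notin\mathbb U_0$. Let $(\mathcal A_t,\mathcal U_t)_{t\in[m]}$ be a list of distinct pairs such that:

- (i) $\mathcal U_{t'}\not\subseteq\mathcal A_t$ whenever $t<t'$;
- (ii) every pair, listed or not, is separated by an up-set that separates no other listed pair.

Fix $d_1,\dots,d_m>0$, $\epsilon\in(0,1)$, and $R_p>0$, and let $d\triangleq\min_td_t$. There are $\lambda>0$ and a source with $X$ a uniform bit such that
$$(1-\epsilon)\lambda d_t\le C_{\mathcal A_t,\mathcal U_t}(R_p)\le C_{\mathcal A_t,\mathcal U_t}\le\lambda d_t,\qquad\bar C(R_p)\ge(1-\epsilon)\lambda d,\tag{14}$$
$$C_s\le(1+\epsilon)\lambda\Big(\sum_t1/d_t\Big)^{-1}.\tag{15}$$

*Proof.* We attach an up-set $\mathbb G_\ell$ and a number $\hat\alpha_\ell$ to each level.

- Level $2t-1$, for $t\in[m]$, gets the up-set given by (ii) for the $t$th listed pair, and the number $d_t$.
- Each unlisted pair gets its own level beyond $2m-1$, with the up-set given by (ii) and the number $d$.
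- Level $2t$, for $t\in[m-1]$, gets the up-set generated by $\mathcal U_{t+1},\dots,\mathcal U_m$, and the number $\hat\sigma/\epsilon$. Here $\hat\sigma$ is the sum of the numbers at the light levels.

Choose $(z_\ell)$ by Lemma 1 with $\xi\triangleq\min\{R_p,\ \epsilon d/\sum_\ell\hat\alpha_\ell\}$. Set $p_\ell\triangleq\lambda\hat\alpha_\ell/h(z_\ell)$, with $\lambda$ such that $p_0=0$. Then $\alpha_\ell=\lambda\hat\alpha_\ell$.

The source draws a uniform bit $X$ and a level $\ell$. Each participant receives the same $(\ell,X\oplus Z_\ell)$, together with its share of $X$ in a perfect secret sharing scheme for $\mathbb G_\ell$. Such a scheme exists with finite shares for every nonempty up-set that excludes $\emptyset$ [19]. The shares of a set in $\mathbb G_\ell$ determine $X$, and those of any other set are independent of $X$. The dealer sees only $X$. For nonempty $\mathcal T$, the channel to $Y_{\mathcal T}$ is therefore equivalent to the layered channel with $s_\ell(\mathcal T)=\mathbb 1\{\mathcal T\in\mathbb G_\ell\}$.

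Consider a pair $(\mathcal A,\mathcal U)$ and its own level $\ell^*$. By (6) and (7), some $U,V$ give the difference in (3) a value of at least
$$\alpha_{\ell^*}-\xi\sum_\ell\alpha_\ell\ge(1-\epsilon)\alpha_{\ell^*}.$$
They meet the rate constraint, because $I(V;X|Y_{\mathcal A})\le H(X|Y_{\mathcal A})\le h(z_L)\le R_p$. This proves the lower bounds in (14).

Let $u^{(t)}\triangleq s(\mathcal A_t)$ and $v^{(t)}\triangleq s(\mathcal U_t)$. At a heavy level $\ell>2t-1$, we have $u^{(t)}_\ell=0$ by (i). At a heavy level $\ell<2t-1$, we have $v^{(t)}_\ell=1$ by construction. Together with (ii), this shows that these vectors form a ladder with $\omega=1$, $c_t=\lambda d_t$, and $\beta=\sigma/\epsilon$. The upper bound in (14) follows from (3), (6), and (L1).

For schemes achieving $R_s$, Fano's inequality and (1) give $\varphi(u^{(t)})\to0$, while (2) gives $\varphi(v^{(t)})\to R_s$. Theorem 4 then yields $R_s\sum_t1/(\lambda d_t)\le1+\epsilon$, which is (15). ∎

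### C. Free Rectangles

Let $\mathbb A'\times\mathbb U'$ be a nonempty free rectangle. Then $\emptyset\notin\mathbb U_0$, since otherwise $\emptyset$ would be the only column and every pair would be nested. List the pairs of the rectangle in any order. Condition (i) holds because the rectangle is free. For (ii), consider a pair $(\mathcal A,\mathcal U)$.

- If it is listed, take the up-set generated by $\mathcal A$ and the members of $\mathbb U'\setminus\{\mathcal U\}$. Its only row in $\mathbb A'$ is $\mathcal A$, and the only column of $\mathbb U'$ that it misses is $\mathcal U$.
- If $\mathcal A\notin\mathbb A'$, take the supersets of $\mathcal A$. This up-set contains no row of $\mathbb A'$.
- If $\mathcal U\notin\mathbb U'$, take the sets not contained in $\mathcal U$. This up-set contains every column of $\mathbb U'$.

Thus Lemma 4 applies to every nonempty free rectangle. Applying it to $\mathbb A_0\times\mathbb U_0$ proves Part 2. ∎

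## VIII. Proof of Theorem 1

### A. Lower Bound

Assume that $\tau\ge1$. Apply Lemma 4 to a largest free rectangle, with all $d_t=1$ and with $\epsilon/2$ in place of $\epsilon$. We obtain
$$\bar C(R_p)\ge\frac{1-\epsilon/2}{1+\epsilon/2}\,\tau C_s\ge(1-\epsilon)\tau C_s,$$
and $C_s>0$ by Proposition 1. Hence $\Gamma\ge\tau$.

### B. Preliminary Results

Fix a source with $\bar C>0$. The *cost* of a nonempty rectangle is $\bar C/C(\mathbb A',\mathbb U')$, and an empty rectangle has cost zero. A *profile* is a function
$$x(\mathcal T)=I(V;Y_{\mathcal T}|U)/\bar C$$
with $U-V-X-Y_{[J]}$. Its *gap* on a pair is $x(\mathcal A)-x(\mathcal U)$. Let $x_0$ be the profile with $V=X$ and $U$ constant. We use only four facts.

- (F1) Cost is subadditive when the rows, or the columns, of a rectangle are split. This is Lemma 3.
- (F2) If one profile has gap at least $g>0$ on all pairs of a rectangle, its cost is at most $1/g$. This is (4).
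- (F3) Every pair has a profile with gap at least one, by (3).
- (F4) On a nested pair, every profile has nonnegative gap, and $x_0$ has gap at least one. Indeed, the gap of $x_0$ is $I(X;Y_{\mathcal A}|Y_{\mathcal U})/\bar C$, and (3) applies.

Every pair costs at most one, so $\Gamma\le ab$.

The four facts are unchanged if we exchange rows with columns and negate all profiles. We may therefore assume that $b\ge a$. Let $\delta\triangleq b^{-1/6}\le(ab)^{-1/12}$. It suffices to bound the total cost by $\tau+6\delta ab$, and we may assume that $\delta\le1/6$.

Say that a family $\mathbb T$ of at least $\delta b$ columns is *tied* to a row $\mathcal A$ if, for every profile $x$,
$$\big|\{\mathcal U\in\mathbb T:x(\mathcal U)\le x(\mathcal A)-\delta^2\}\big|\le\delta^3b.\tag{16}$$
Take a maximal collection of disjoint families $\mathbb T_1,\dots,\mathbb T_n$ tied to rows $\mathcal A_1,\dots,\mathcal A_n$. We call these rows *anchors*; they need not be distinct. Then $n\le1/\delta$. Let $\mathbb U^*\triangleq\bigcup_i\mathbb T_i$.

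### C. Coding Scheme for the Columns Outside $\mathbb U^*$

We serve these columns one row at a time. Fix a row $\mathcal A$. As long as at least $\delta b$ columns remain unserved, maximality shows that they are not tied to $\mathcal A$. By (F2), we can then serve more than $\delta^3b$ of them at a cost of at most $\delta^{-2}$. This happens at most $\delta^{-3}$ times, and we serve the remaining columns individually. The cost of $\mathbb A_0\times(\mathbb U_0\setminus\mathbb U^*)$ is thus at most
$$a(\delta^{-5}+\delta b)=2\delta ab.\tag{17}$$

### D. Coding Scheme for the Columns in $\mathbb U^*$

We serve these one column at a time. Draw an arrow from an anchor $\mathcal A$ to $\mathcal A_i$ if $\mathcal A$ is nested with more than $\delta^3b$ members of $\mathbb T_i$. For every profile, one of these members lies outside the set in (16) for $(\mathbb T_i,\mathcal A_i)$. By (F4), an arrow therefore implies
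$$x(\mathcal A)>x(\mathcal A_i)-\delta^2\ \text{ for every profile }x,\qquad x_0(\mathcal A)>x_0(\mathcal A_i).$$
The second inequality excludes loops and cycles.

Let $\mathbb M$ be the set of anchors with no outgoing arrow. From each $\mathcal A_i$, a path of at most $n-1$ arrows leads to some $\mathcal A_i^*\in\mathbb M$. Since $n\delta^2\le\delta$, for every profile $x$,
$$x(\mathcal U')>x(\mathcal A_i^*)-\delta\quad\text{for all but at most }\delta^3b\text{ columns }\mathcal U'\in\mathbb T_i.\tag{18}$$

Now fix $\mathcal U\in\mathbb U^*$. For each $\mathcal A\in\mathbb M$, take a profile $x_{\mathcal A}$ with gap at least one on $(\mathcal A,\mathcal U)$. By (F2), all rows $\mathcal A'$ with $x_{\mathcal A}(\mathcal A')\ge x_{\mathcal A}(\mathcal A)-\delta$ can be served together against $\mathcal U$, at a cost of at most $1/(1-\delta)$. Let $\mathbb B_{\mathcal U}$ be the set of rows not served in this way. It is disjoint from $\mathbb M$, and we serve its members individually. The column $\mathcal U$ then costs at most $|\mathbb M\cup\mathbb B_{\mathcal U}|/(1-\delta)$.

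Few columns of $\mathbb U^*$ are nested with a row in $\mathbb M\cup\mathbb B_{\mathcal U}$:

- At most $n^2\delta^3b\le\delta b$ are nested with a row of $\mathbb M$, because these rows have no outgoing arrow.
- At most $n\delta^3b\le\delta b$ are nested with a row of $\mathbb B_{\mathcal U}$. Indeed, if $\mathcal U'\in\mathbb T_i$ satisfies the inequality in (18) for $x=x_{\mathcal A_i^*}$, then by (F4) every row nested with $\mathcal U'$ was served together with $\mathcal A_i^*$.

The other columns of $\mathbb U^*$ form a free rectangle with $\mathbb M\cup\mathbb B_{\mathcal U}$. Hence
$$|\mathbb M\cup\mathbb B_{\mathcal U}|\,|\mathbb U^*|\le\tau+2\delta ab.$$
Summing the column costs over $\mathcal U\in\mathbb U^*$ and adding (17) gives
$$\frac{\bar C}{C_s}\le\frac{\tau+2\delta ab}{1-\delta}+2\delta ab\le\tau+6\delta ab,$$
where the last step uses $\tau\le ab$ and $\delta\le1/6$. ∎

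## IX. Proof of Theorem 2

### A. Proof of Part 1

If $a=1$, with row $\mathcal A\ne[J]$, the columns are the sets $[J]\setminus\{j\}$ for $j\in\mathcal A$. If $b=1$, with column $\mathcal U\ne\emptyset$, the rows are the singletons outside $\mathcal U$. In both cases no pair is nested, so $\tau=ab$.

Now let $a,b\ge2$. If $\mathcal U\subset\mathcal A$ and $j\in\mathcal A\setminus\mathcal U$, then $\mathcal U\cup\{j\}$ is qualified by completeness, and it equals $\mathcal A$ by minimality. Thus $|\mathcal A|=|\mathcal U|+1$ for every nested pair. It follows that two distinct rows contain at most one common column, namely their intersection. Every $2\times2$ rectangle therefore has a non-nested pair. By averaging, at least $ab/4$ pairs are not nested.

Consider the bipartite graph on $\mathbb A_0\cup\mathbb U_0$ whose edges are the nested pairs. We define a random total order $\prec$ on its vertices. The connected components are ordered uniformly at random. Within a component, fix a uniformly random ordering of $[J]$, and put $\mathcal T\prec\mathcal T'$ if the first element of $\mathcal T\triangle\mathcal T'$ belongs to $\mathcal T'$.

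A nested pair always has $\mathcal U\prec\mathcal A$. A non-nested pair has $\mathcal A\prec\mathcal U$ with probability $1/2$ if its sets lie in different components. If they lie in the same component, then $|\mathcal A|=|\mathcal U|+1$, and the probability is
$$\frac{|\mathcal U\setminus\mathcal A|}{2|\mathcal U\setminus\mathcal A|+1}\ge\frac13.$$
Hence some order has at least $ab/12$ pairs with $\mathcal A\prec\mathcal U$.

In that order, let $b_i$ be the number of columns that come after the $i$th row. These columns and the first $i$ rows form a free rectangle, so $ib_i\le\tau$. If $\tau<ab/64$, then
$$\frac1{12}\le\frac1{ab}\sum_{i=1}^ab_i\le\int_0^1\min\Big\{1,\frac1{64y}\Big\}dy=\frac{1+\ln64}{64}<0.081,$$
a contradiction. The bound on $\Gamma$ follows from Theorem 1 and $6\cdot64^{11/12}<272$.

### B. Proof of Part 2

If $\mathbb A=\{[J]\}$ or $\mathbb U=\{\emptyset\}$, every pair is nested. Then (F2) and (F4) give $C_s=\bar C$, as also follows from [3, Cor. 3]. If $\mathbb A=\{\mathcal T:j\in\mathcal T\}$, there is only one pair.

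Consider any other complete structure. If $a=1$, its row has at least two elements and $\Gamma\ge\tau=b\ge2$.

If $a\ge2$, Part 1 provides a non-nested pair $(\mathcal A_1,\mathcal U)$. Take another row $\mathcal A_2$ and list $(\mathcal A_1,\mathcal U),(\mathcal A_2,\mathcal U)$ in this order. Condition (i) of Lemma 4 holds. For (ii), use the supersets of $\mathcal A_t$ for the $t$th listed pair. For the unlisted pairs, use the last two cases of Section VII-C, which do not require the rectangle to be free. Lemma 4 gives $\Gamma\ge2$. ∎

## X. Proof of Theorem 3

We make each participant receive an erasure most of the time. A set of participants then rarely has two observations of the same bit, so its channel is nearly a layered channel.

### A. Source Construction

Split $[J]$ into $\mathcal P$ and $\mathcal Q$ with $|\mathcal Q|=r$. Let $\mathcal D_1,\dots,\mathcal D_m$ be the $(r+1)$-subsets of $\mathcal P$, so that $m=\binom{J-r}{r+1}$. Set $L\triangleq2m-1$ and $\omega\triangleq(r+1)/k$. Define $\rho_j$ and $s^{(j)}\in[0,1]^L$ as follows.

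| | $\rho_j$ | $s^{(j)}_{2t-1}$ | $s^{(j)}_{2t}$ |
|---|---|---|---|
| $j\in\mathcal P$ | $1/k$ | $\mathbb 1\{j\in\mathcal D_t\}$ | $0$ |
| $j\in\mathcal Q$ | $(r+1)/(rk)$ | $r/(r+1)$ | $1$ |

Fix $\epsilon\in(0,1)$ and let $K\triangleq m/(\omega\epsilon)$. Choose $(z_\ell)$ by Lemma 1 with
$$\xi\triangleq\min\Big\{\frac1{3rk},\ \frac\epsilon{km(1+K)}\Big\}.$$
Let $\hat p$ be the probability vector on $[L]$ for which $\hat p_\ell h(z_\ell)$ equals $\lambda$ at odd levels and $K\lambda$ at even levels. This determines $\lambda$, and $\lambda\le h(z_1)\le\xi$.

For $\eta\in(0,1/2]$, Participant $j$ observes $X$ through its own independent layered channel, with level probabilities $\eta\rho_j\hat p_\ell$ and vector $s^{(j)}$. This is equivalent to a binary symmetric channel with a known random crossover probability in $\{0,z_1,\dots,z_L,1/2\}$. We let $\eta\to0$ with all other parameters fixed.

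### B. Approximation by Layered Channels

Let $1\le|\mathcal T|\le k$, and note that $\rho(\mathcal T)\triangleq\sum_{j\in\mathcal T}\rho_j\le2$. Call a participant *active* if its level is not zero. Define $\tilde Y_{\mathcal T}$ by changing only the law of the set of active members of $\mathcal T$: it is $\{j\}$ with probability $\eta\rho_j$, and empty otherwise. Then $\tilde Y_{\mathcal T}$ is equivalent to the layered channel with
$$p_\ell=\eta\rho(\mathcal T)\hat p_\ell,\qquad s(\mathcal T)=\sum_{j\in\mathcal T}\rho_js^{(j)}\big/\rho(\mathcal T).$$

Under the true law, the active set is $\{j\}$ with probability at least $\eta\rho_j(1-\eta\rho(\mathcal T))$, and empty with probability at least $1-\eta\rho(\mathcal T)$. The two active sets can therefore be coupled, independently of $X$, so that they differ with probability at most $4\eta^2$. We take the outputs equal when the active sets agree. If $(G,G',X^{1:N})$ is independent of the channel randomness, then
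$$\big|H(G|G',Y_{\mathcal T}^{1:N})-H(G|G',\tilde Y_{\mathcal T}^{1:N})\big|\le4\eta^2N.\tag{19}$$

To see this, let $\mathcal E$ be the set of positions where the active sets differ. Conditioning on $\mathcal E$ changes neither entropy, since $\mathcal E$ can be generated from either sequence of active sets. Let $H_0$ be the entropy of $G$ given $G'$, $\mathcal E$, and the common outputs outside $\mathcal E$. The outputs in $\mathcal E$ carry at most $|\mathcal E|$ bits about $G$. Both entropies thus lie in $[H_0-\mathbb E|\mathcal E|,H_0]$, which proves (19).

### C. Analysis of the Pair Capacities

Every row has $\rho(\mathcal A)\ge1$, with equality exactly when $\mathcal A\subseteq\mathcal P$. Every column has $\rho(\mathcal U)\le1$, with equality exactly when $\mathcal U\supseteq\mathcal Q$. Let $c\triangleq\eta\lambda/k$.

If either inequality is strict, then $\rho(\mathcal A)-\rho(\mathcal U)\ge1/(rk)\ge3\xi$. Since $I(X;\tilde Y_{\mathcal T})$ lies between $(1-\xi)\eta\rho(\mathcal T)$ and $\eta\rho(\mathcal T)$,
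$$I(X;\tilde Y_{\mathcal A})-I(X;\tilde Y_{\mathcal U})\ge\eta\xi\ge c.$$

Otherwise, the two layered channels have the same level probabilities, and
$$s_{2t-1}(\mathcal A)-s_{2t-1}(\mathcal U)=\frac{|\mathcal A\cap\mathcal D_t|-|\mathcal U\cap\mathcal D_t|-r}k,\qquad s_{2t}(\mathcal A)=0,\qquad s_{2t}(\mathcal U)=\omega.\tag{20}$$
In this case $|\mathcal A\setminus\mathcal U|\ge r+1$, so some $\mathcal D_t$ lies in $\mathcal A\setminus\mathcal U$. For that $t$, the difference in (20) is $1/k$. Lemma 1 with $\ell^*=2t-1$ makes (6) at least $c-\xi\eta\lambda m(1+K)\ge(1-\epsilon)c$.

By (3), and (19) with $N=1$, the two cases give
$$\bar C\ge(1-\epsilon)c-8\eta^2.\tag{21}$$

### D. Analysis of the Secret Capacity

For each $t$, choose $\mathcal F_t\subseteq\mathcal P\setminus\mathcal D_t$ of size $k-r-1$. Let $\mathcal A_t\triangleq\mathcal D_t\cup\mathcal F_t$ and $\mathcal U_t\triangleq\mathcal Q\cup\mathcal F_t$. For this pair, the difference in (20) at Level $2t'-1$ is $(|\mathcal D_t\cap\mathcal D_{t'}|-r)/k$. It equals $1/k$ for $t'=t$ and is nonpositive otherwise.

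The vectors $(s(\mathcal A_t),s(\mathcal U_t))_{t\in[m]}$ thus form a ladder with $c_t=c$, $\sigma=m\eta\lambda$, and $\beta=\sigma/\epsilon$. Theorem 4, together with (1), (2), and (19), gives
$$\frac{m(C_s-8\eta^2)}c\le1+\epsilon+\frac{4\eta^2}\beta.\tag{22}$$
Both $c$ and $\beta$ are proportional to $\eta$. By (21) and (22),
$$\liminf_{\eta\to0}\ \bar C/C_s\ge m\,\frac{1-\epsilon}{1+\epsilon},$$
and $\epsilon$ is arbitrary.

For majority, every $r$ from $1$ to $\lceil J/2\rceil-1$ is allowed. The corresponding values of $m$ sum to $F_{J+2}-J-1$, where $F_n$ is the $n$th Fibonacci number. Since $(1+\sqrt5)/2>1.618$, the largest of them is $\Omega(1.618^J)$. ∎

## XI. Concluding Remarks

For complete access structures and unlimited one-way communication, we determined when the worst pair of a qualified and an unqualified set gives the capacity of every finite source. For the other complete structures, the worst-case loss is asymptotic to the size of the largest free rectangle.

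The binary sources in our converse have very small capacities. Grouping $n$ consecutive symbols multiplies both $C_s$ and $\bar C$ by $n$, so the same ratios occur with arbitrarily large capacities over larger alphabets.

The upper bounds on the price do need unlimited communication. Let $X=(Y_1,Y_2)$ with $Y_1,Y_2$ independent and identically distributed, and let either participant alone be qualified. Then $\bar C(R_p)=H(Y_1)$, whereas
$$NR_s\le I(Y_1^{1:N};Y_2^{1:N}|M)+o(N)\le NR_p+o(N).$$

Two questions remain open: the exact price of small structures with nested pairs, such as 2-out-of-3, and the exponential growth rate of the price of majority under independent noise, which lies between $1.618$ and $4$.
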